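# FSL-CORE: Minimax-Optimal Federated Split Learning without an Error Floor via Coded Residuals

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated split learning (FSL), small auxiliary models let clients train while the server is silent. The guarantee for FSL-SAGE (Nair et al., 2025) is a stationarity gap of $\mathcal O(1/\sqrt T)$ after $T$ rounds, plus a floor given by the error of these models. It has no linear speedup in the number of clients $m$. We propose FSL-CORE (FSL with **Co**ded **Re**siduals), which spends the server's downlink on quantized cut-layer residuals. With the communication budget of FSL-SAGE and a regular cut layer, it converges at the rate $\mathcal O((mT)^{-2/3}+1/T)$, however inaccurate the auxiliary models are. Even one downlink bit per alignment interval removes the floor. We also prove a lower bound for all randomized protocols. It matches our rate up to a universal constant, including in the auxiliary error, the cut-layer width and the number of downlink bits. The bound on bits holds even if the server knows the entire problem.

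## 1 Introduction

**1) Background and Motivation:** FSL places the first layers of a network on the clients and the rest on a server. Returning a gradient for every batch is expensive, so several methods give each client an auxiliary model that stands in for the server. FSL-SAGE refits these models to the server's cut-layer gradients every $l$ rounds. Nair et al. (2025) obtain

$$\min_{t\le T}\mathbb E\|\nabla f(x^t)\|^2=\mathcal O\Big(\frac1{\sqrt T}\Big)+\frac{\mathcal O(1)}{T}\sum_{t=1}^T\varepsilon^t,\tag{1}$$

where $\varepsilon^t$ is the squared gradient error of the auxiliary models. Under a learnability assumption, they replace $\varepsilon^t$ by the best mean-square error in the auxiliary class. (Their general bound is printed with a variance term $\Phi/T$, while the averaging step of its proof gives $\Phi$. We compare with their stated rate (1).)

The second term of (1) need not vanish, since an auxiliary model is meant to be much smaller than the server-side model. The authors also identify the lack of linear speedup as a limitation of keeping one server-side model. We ask what the best possible rate is with the same resources.

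**2) Technical Challenges:** There are three obstacles. First, the error of a client gradient is the product of a Jacobian, which only the client knows, and a cut-layer residual, which only the server knows. It must be corrected over a rare and narrow downlink. Second, recursive variance reduction tracks a fixed function, whereas every alignment changes the auxiliary loss. Third, a lower bound must cover every use of the downlink, including every way of training an auxiliary model. Its hard instance must also fit through a cut layer of prescribed width.

**3) Main Contributions:** Our results are as follows.

- We propose FSL-CORE and prove a finite-time bound with no error floor (Theorem 1). It needs neither bounded heterogeneity nor learnability, and it allows any alignment rule.
- We improve (1) to $\mathcal O((mT)^{-2/3}+1/T)$, which gives linear speedup with one server-side model (Corollaries 2 and 3). The floor $\varepsilon$ is replaced by a vanishing term whose leading part scales as $\varepsilon^{1/3}$.
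- We prove a matching lower bound (Theorem 4). It identifies an exchange rate specific to split learning: for a cut layer of width $p$, one sample of the server's gradient is worth $\Theta(p)$ downlink bits. In the worst case no alignment scheme does better.

## 2 Related Work

We review four related areas and indicate which of their ideas we use.

**1) Federated Split Learning:** SplitFed is due to Thapa et al. (2022) and was analyzed by P. Han et al. (2024). Auxiliary losses were used by D.-J. Han et al. (2021) and Mu and Shen (2023), and alignment by Nair et al. (2025). Later work studies zeroth-order clients (Liang et al., 2025; Kou et al., 2026) and compensates stale cut-layer gradients that are returned once per round (Bae and Ahn, 2026). We know of no earlier minimax rate for FSL with auxiliary models.

**2) Auxiliary Information:** Biased gradients alone lead to a floor (Ajalloeian and Stich, 2020; Shyam and Bullins, 2026). Correcting a proxy with occasional true gradients is a known remedy (Woodworth et al., 2023; Ciosek et al., 2025). The closest upper bound is for AuxMVR (Chayti and Karimireddy, 2024), and we adopt its decomposition into a helper and a correction. Its cost in true gradients has the form of our term $V_\delta$ below. However, it uses a fixed helper and uncompressed gradients, has no server-side block, and pays for helper noise at a square-root rate.

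**3) Variance Reduction and Compression:** Our recursions follow SARAH and SPIDER (Nguyen et al., 2017; Fang et al., 2018), with the descent inequality used for PAGE (Li et al., 2021). Such methods give the exponent $2/3$ when clients hold the whole model (Patel et al., 2022; Cheng et al., 2024). Our quantizer is a form of QSGD (Alistarh et al., 2017). Compressing differences appears in MARINA (Gorbunov et al., 2021) and, for activations, in Wang et al. (2022).

**4) Lower Bounds:** We build on the chains of Carmon et al. (2020), the gated noise of Arjevani et al. (2023), and the odd–even splitting of Arjevani and Shamir (2015). Peng et al. (2026) obtained tight finite-sum bounds for individually smooth components, by making each link of a chain require many components. Our chain shares that principle. Huang et al. (2022) give lower bounds for algorithms that use prescribed classes of compressors. Our downlink bound instead counts arbitrary bits and depends on the cut-layer width.

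## 3 The Proposed FSL-CORE Algorithm

**1) System Setting:** There are $m$ clients, an $F$-server that aggregates their updates, and an $S$-server that holds the server-side model. Write $x=(x_c,x_s)$. Client $i$ draws a sample (or mini-batch) $\xi\sim\mathcal D_i$ with label $y$, and computes features $z_i(x_c;\xi)\in\mathbb R^p$. Given auxiliary parameters $a=(a_1,\dots,a_m)$, the true and auxiliary losses are

$$F_i(x;\xi)=\ell(x_s;z_i(x_c;\xi),y),\qquad \hat F_i(x_c,a;\xi)=\hat\ell(a_i;z_i(x_c;\xi),y).$$

The objective is $f(x)=\frac1m\sum_i\mathbb E F_i(x;\xi)$.

Training lasts $T$ rounds. In a round, each client makes at most $K$ passes through its network, uploads at most $Q\le K$ feature vectors, and exchanges one vector with the $F$-server. After every $l$-th round, the $S$-server sends a message of $B$ bits in total. In FSL-SAGE, this message consists of $m$ auxiliary models. All parties share a random seed.

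**2) The FSL-CORE Algorithm:** We suppress $i$ and $\xi$. Let $J(x)$ be the transposed Jacobian of the features, and define

$$r(x,a)=\nabla_z\ell-\nabla_z\hat\ell,\qquad h=\nabla_c\hat F,\qquad e=Jr,\qquad g=\nabla_sF.$$

A bar denotes the mean over a uniform client and its data, so $\nabla f=(\bar h+\bar e,\bar g)$. We track these three means separately.

The $S$-server codes residuals with an unbiased quantizer $\mathcal Q$ that uses $5p$ bits (Lemma 5). From two independently coded vectors, a client forms

$$d(x,x',a)=J(x)\,\mathcal Q\big(r(x,a)-r(x',a)\big)+\big(J(x)-J(x')\big)\,\mathcal Q\big(r(x',a)\big).$$

This is an unbiased estimate of $e(x,a)-e(x',a)$.

Let $\lfloor b\rfloor_2$ be the largest power of two not exceeding $\max\{b,1\}$, and put $H=\lfloor T/32\rfloor_2$. The parameters are a step size $\eta$, powers of two $N$ and $U$, and a positive multiple $n$ of $U$, subject to

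$$N\le H,\qquad U\le\min\{N,H/l\},\qquad n\le\min\{mQH,\ BH/(lp)\}.$$

Here $N$ counts steps and $U$ counts corrections. The numbers of restarts are

$$N_h=\Big\lfloor\frac{N^2}{mKH}\Big\rfloor_2,\qquad N_g=\Big\lfloor\frac{N^2}{mQH}\Big\rfloor_2,\qquad S=\Big\lfloor\frac{U^2}{n}\Big\rfloor_2 .$$

They divide $N$, $N$ and $U$, respectively.

We use two kinds of averages. In both, the two terms of a difference share a sample.

- $\mathrm{Av}_b$ averages over $b$ fresh samples from each client.
- $\mathrm{Sub}_j$ gives each client $QH/j$ slots and selects $n/j$ of all slots uniformly without replacement. It averages over one fresh sample per selected slot, drawn by the slot's owner.

**Algorithm 1 (FSL-CORE).** For steps $t=0,\dots,N-1$:

1. *Alignment (optional).* If $N/S$ divides $t$, the $S$-server may send any new $a^t$ that fits in one message. It may use the past and $QH/S$ fresh uploads per client. Otherwise the auxiliary models stay unchanged.
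2. *Clients.* If $N/N_h$ divides $t$, set $v_h^t=\mathrm{Av}_{KH/N_h}[h(x^t,a^t)]$. Otherwise set
$$v_h^t=v_h^{t-1}+\mathrm{Av}_{KH/N}[h(x^t,a^{t-1})-h(x^{t-1},a^{t-1})],$$
and, if $N/S$ divides $t$, add the *transfer* $\mathrm{Av}_{KH/S}[h(x^t,a^t)-h(x^t,a^{t-1})]$.
3. *$S$-server.* If $N/N_g$ divides $t$, set $v_g^t=\mathrm{Av}_{QH/N_g}[g(x^t)]$. Otherwise set $v_g^t=v_g^{t-1}+\mathrm{Av}_{QH/N}[g(x^t)-g(x^{t-1})]$.
4. *Correction.* If $N/S$ divides $t$, set $v_e^t=\mathrm{Sub}_S[J(x^t)\mathcal Q(r(x^t,a^t))]$. Otherwise, if $N/U$ divides $t$, set $v_e^t=v_e^{t-1}+\mathrm{Sub}_U[d(x^t,x^{t-N/U},a^t)]$. In all other cases set $v_e^t=v_e^{t-1}$.
5. *Update.* The $F$-server sets $x_c^{t+1}=x_c^t-\eta(v_h^t+v_e^t)$. The $S$-server sets $x_s^{t+1}=x_s^t-\eta v_g^t$.

The output $\hat x$ is $x^t$ for a uniform index $t<N$ drawn in advance.

A step can span several rounds, during which the clients accumulate gradients. The $S$-server may process uploads one at a time, and it keeps only a constant number of copies of $x_s$. The *silent version* omits items 1 and 4 and the transfers, and sets $v_e^t=0$. It uses no downlink.

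## 4 Theoretical Convergence Analysis

The following assumptions hold for all clients, samples and parameters.

**Assumption 1 (Smoothness).** The maps $\nabla F_i(\cdot\,;\xi)$ and $\nabla_c\hat F_i(\cdot,a;\xi)$ are $L$-Lipschitz, and $f(x^0)-\inf f\le\Delta$.

**Assumption 2 (Bounded Variance).** Within each client, $h$ has variance at most $\hat\sigma^2$ and $g$ has variance at most $\sigma^2$.

**Assumption 3 (Regular Cut Layer).** We have $\|J\|\le1$ and $\|r\|\le G$. For some $0<\delta\le L$,

$$\|r(x,a)-r(x',a)\|+\|J(x)-J(x')\|\,\|r(x',a)\|\le\delta\|x-x'\|.$$

Assumptions 1 and 2 follow from those of Nair et al. (2025). The bound $\|J\|\le1$ is their Lipschitz-client assumption after rescaling the features. The rest of Assumption 3 is additional and serves the quantizer; Corollary 3 does without it. It holds whenever $J$ and $r$ are bounded and Lipschitz, after enlarging $L$ if necessary.

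Define the alignment loss $\mathcal L(x,a)=\frac1m\sum_i\mathbb E\|r_i(x,a;\xi)\|^2$. Put

$$\rho(j,n)=\frac1n+\frac{j^2}{n^2},\qquad \kappa=4G^2\,4^{-2^p}.$$

The number $\kappa$ accounts for underflow in the quantizer. Throughout, $\varepsilon$ denotes an error bound with $\varepsilon\ge mKT\kappa$, and $p\ge\log_2(2mKT)$. These conditions are immaterial for realistic widths, and they always allow $\varepsilon=G^2$.

### 4.1 General Finite-Time Convergence Rate of FSL-CORE

**Theorem 1 (Convergence of FSL-CORE).** Let Assumptions 1–3 hold and let $T\ge64l$. Suppose that

$$\frac1S\sum_{j=0}^{S-1}\mathbb E\,\mathcal L\big(x^{jN/S},a^{jN/S}\big)\le\varepsilon.\tag{2}$$

With $\eta^{-1}=10(L+\delta N/U)$, Algorithm 1 ends within $T$ rounds and satisfies

$$\mathbb E\|\nabla f(\hat x)\|^2\le20\Delta\Big(\frac LN+\frac\delta U\Big)+2\hat\sigma^2\rho(N,mKH)+\sigma^2\rho(N,mQH)+116\,\varepsilon\,\rho(U,n).\tag{3}$$

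The silent version with $\eta^{-1}=10L$ satisfies (3) with $\delta/U$ deleted and the last term replaced by $2\sup_x\mathcal L(x,a)$.

The proof is in Appendix B.1. Condition (2) concerns only the alignment steps. The alignment data are fresh and i.i.d., so the learnability assumption of Nair et al. applies directly. It bounds the left side of (2) by the average best-in-class error plus $\mathcal O(\sqrt{S/(QH)})$.

### 4.2 $\mathcal O(T^{-2/3})$ Convergence Rate with Arbitrary Auxiliary Models

Define

$$V_L(\nu,n)=\nu^{1/3}\Big(\frac{L\Delta}{n}\Big)^{2/3}+\frac\nu n,\qquad n_\star=\min\Big\{mQT,\ \frac{BT}{lp}\Big\},$$

with $V_L(\nu,0)=\infty$. Our main rate is

$$\boxed{\ \mathcal R=\frac{L\Delta}{T}+V_L(\hat\sigma^2,mKT)+V_L(\sigma^2,mQT)+\min\Big\{\varepsilon,\ \frac{l\delta\Delta}{T}+V_\delta(\varepsilon,n_\star)\Big\}.\ }$$

Let $\mathcal R_0$ be the sum of its first three terms.

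**Corollary 2.** Let Assumptions 1–3 hold and let $T\ge64l$.

(a) If $n_\star\ge64$, the parameters are chosen as in Appendix B.2, and (2) holds, then

$$\mathbb E\|\nabla f(\hat x)\|^2=\mathcal O\Big(\mathcal R_0+\frac{l\delta\Delta}{T}+\frac{\delta\Delta}{n_\star}+V_\delta(\varepsilon,n_\star)\Big).$$

(b) If the initial auxiliary models satisfy $\sup_x\mathcal L(x,a)\le\varepsilon$, then either Algorithm 1 without alignment or its silent version achieves $\mathcal O(\mathcal R)$.

Take $B$ to be the size of $m$ auxiliary models, and hold everything except $m$ and $T$ fixed. Part (a) with $\varepsilon=G^2$ then gives $\mathcal O((mT)^{-2/3}+1/T)$. This is linear speedup for $m\le\sqrt T$. With $B=1$ and no alignment, it still gives $\mathcal O((lp/T)^{2/3})$.

The next result needs no assumption beyond those behind (1).

**Corollary 3.** Let Assumptions 1 and 2 hold, with $\sigma^2$ bounding the variance of the full gradient $\nabla F_i(x;\xi)$, and let $T\ge64l$. Suppose a downlink message may carry $mQl$ uncoded vectors in $\mathbb R^p$, which is the upload budget between two messages. Then, for arbitrary auxiliary models, FSL-CORE achieves

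$$\mathbb E\|\nabla f(\hat x)\|^2=\mathcal O\Big(\frac{lL\Delta}{T}+V_L(\hat\sigma^2+\sigma^2,mQT)\Big).$$

### 4.3 Minimax Optimality

We allow protocols that are more powerful than those of Section 3. The auxiliary loss $\hat\ell$ is public, and the two halves of the network are accessed as oracles.

- In a *client pass*, a client chooses any $x_c$ and any of its samples, and learns the features and their Jacobian.
- In a *server pass*, the $S$-server chooses any $(x_s,z,y)$, and learns $\ell$ and its gradient.

In each round, every client makes $K$ adaptive passes. The $S$-server then learns everything the clients know and makes $mQ$ adaptive passes. Next, the clients pool all their knowledge. After every $l$-th round, they receive $B$ arbitrary bits from the $S$-server. At the end, the clients output $\hat x_c$ and the $S$-server outputs $\hat x_s$. Randomization and other computation are unrestricted.

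**Theorem 4 (Matching Lower Bound).** There are universal constants $c,C>0$ with the following property. Let $m\ge2$, $Q\le K$, $l\le T$, $0<\delta\le L$ and $p\ge C\log(mKT)$. For every protocol there is an instance satisfying Assumptions 1–3 with $G^2=\varepsilon$ on which

$$\Pr\big(\|\nabla f(\hat x)\|^2\ge c\min\{L\Delta,\mathcal R\}\big)\ge\tfrac12 .$$

If $n_\star=BT/(lp)$, the lower bound $c\min\{L\Delta,\varepsilon,V_\delta(\varepsilon,n_\star)\}$ holds even when the $S$-server knows the whole instance.

Since $\|\nabla f(x^0)\|^2\le2L\Delta$, Corollary 2(b) and Theorem 4 show that **the minimax rate is $\Theta(\min\{L\Delta,\mathcal R\})$** for $T\ge64l$. In particular, the last term of $\mathcal R$ has order $\varepsilon$ exactly when $T/l=\mathcal O(\delta\Delta/\varepsilon)$ or $n_\star=\mathcal O(1+\delta\Delta/\varepsilon)$.

As usual for oracle bounds, the model dimension of the hard instance grows with the budgets. The cut-layer width stays $p$. FSL-SAGE also replays stored features through the server, which our model counts as passes. Making replays free could affect only the term $V_L(\sigma^2,mQT)$, because $\ell$ does not depend on $x_s$ in the other hard instances.

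## 5 Conclusion

We determined the minimax stationarity rate of FSL with auxiliary models. The error floor, the exponent $1/2$ and the loss of linear speedup in the FSL-SAGE guarantee can all be avoided within its communication budget. Coded residuals are an optimal use of the downlink in the worst case. Our study is theoretical: the constants are not optimized, the tuning uses the problem constants, and we report no experiments.

## Appendix A Notation

Vector norms are Euclidean, and norms of derivatives are operator norms. The variance of a random vector $X$ is $\mathbb E\|X-\mathbb EX\|^2$. We write $[N]=\{1,\dots,N\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

## Appendix B Proofs

### B.1 Proof of Theorem 1

We use the following lemma, proved in Appendix B.4.

**Lemma 5 (Coded residuals).** There is an unbiased quantizer $\mathcal Q$ on $\{v\in\mathbb R^p:\|v\|\le2G\}$ that uses $5p$ bits and has the following properties. Conditionally on the past,

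- $\mathrm{Sub}_S[J(x)\mathcal Q(r(x,a))]$ has mean $\bar e(x,a)$ and variance at most $\frac Sn(2\mathcal L(x,a)+\kappa)$;
- $\mathrm{Sub}_U[d(x,x',a)]$ has mean $\bar e(x,a)-\bar e(x',a)$ and variance at most $\frac Un(4\delta^2\|x-x'\|^2+10\kappa)$.

**1. Number of rounds.** Execute the operations one after another. Each average with denominator $j$ (or subscript $j$, for $\mathrm{Sub}$) is used at most $j$ times. It takes $H/j$ rounds, or $2H/j$ for a difference.

Thus $v_h$ costs at most $5H$ rounds and $v_g$ at most $3H$. Uploads for $v_e$ cost $3H$, backpropagating the coded vectors costs $3H$, and alignment data cost $H$. The total is $15H$.

The $U$ corrections use at most $3n$ coded vectors, hence at most $15np\le15BH/l$ bits. Including alignments, they need at most $15H/l+U+S\le17H/l$ messages. Waiting for one message takes at most $l$ rounds. The algorithm therefore ends within $32H\le T$ rounds.

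**2. Descent.** Put $v^t=(v_h^t+v_e^t,v_g^t)$ and $Z=\sum_{t<N}\mathbb E\|x^{t+1}-x^t\|^2$. All iterates have finite second moments by induction, so $Z<\infty$. Smoothness and $\eta\le1/(2L)$ give

$$f(x^{t+1})\le f(x^t)-\frac\eta2\|\nabla f(x^t)\|^2-\frac1{4\eta}\|x^{t+1}-x^t\|^2+\frac\eta2\|v^t-\nabla f(x^t)\|^2 .$$

Let $E_h=\sum_{t<N}\mathbb E\|v_h^t-\bar h(x^t,a^t)\|^2$, and define $E_e$ and $E_g$ in the same way. Summing yields

$$\sum_{t<N}\mathbb E\|\nabla f(x^t)\|^2\le\frac{2\Delta}\eta-\frac Z{2\eta^2}+2E_h+2E_e+E_g.\tag{4}$$

In each recursion, the conditional means of the added terms telescope. The error just after an update is therefore a sum of martingale differences since the last restart, and their variances add. We also use

$$\frac{j^2}{2n}\le\Big\lfloor\frac{j^2}n\Big\rfloor_2\le n\rho(j,n),\qquad \|x^{t}-x^{t'}\|^2\le(t-t')\sum_{k=t'}^{t-1}\|x^{k+1}-x^k\|^2.\tag{5}$$

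**3. Server-side error.** A restart has variance at most $\sigma^2N_g/(mQH)$. An increment has variance at most $L^2\|x^t-x^{t-1}\|^2N/(mQH)$, and it affects at most $N/N_g\le2mQH/N$ steps. Hence

$$E_g\le N\sigma^2\rho(N,mQH)+2L^2Z.\tag{6}$$

**4. Client-side error.** By the same argument, restarts and increments contribute at most $N\hat\sigma^2\rho(N,mKH)+2L^2Z$ to $E_h$.

For the transfers, write $(x_j,a_j)=(x^{jN/S},a^{jN/S})$. The sum $h+e$ does not depend on the auxiliary model, so

$$h(x_j,a_j)-h(x_j,a_{j-1})=\big[e(x_j,a_{j-1})-e(x_{j-1},a_{j-1})\big]+e(x_{j-1},a_{j-1})-e(x_j,a_j).$$

Assumption 3 makes $e$ a $\delta$-Lipschitz function of $x$ with $\|e\|\le\|r\|$. The variance of transfer $j$ is therefore at most

$$\frac{3S}{mKH}\Big(\delta^2\|x_j-x_{j-1}\|^2+\mathcal L(x_{j-1},a_{j-1})+\mathcal L(x_j,a_j)\Big).\tag{7}$$

Each transfer affects at most $2mKH/N$ steps. By (2) and (5), the transfers contribute at most $6\delta^2Z+12\varepsilon S^2/N$.

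Transfers occur only if $S>1$. In that case $S\le U^2/n$, so $S^2/N^2\le U^2/n^2\le\rho(U,n)$. Thus

$$E_h\le N\hat\sigma^2\rho(N,mKH)+12N\varepsilon\rho(U,n)+(2L^2+6\delta^2)Z.\tag{8}$$

**5. Correction error.** First sum the errors over the $U$ steps divisible by $N/U$. Each restart affects $U/S$ of these steps, and each increment affects at most $U/S\le2n/U$. By Lemma 5, (2) and (5), the sum is at most

$$U\frac Sn(2\varepsilon+\kappa)+2\Big(4\delta^2\frac NUZ+10U\kappa\Big)\le23U\varepsilon\rho(U,n)+8\delta^2\frac NUZ.$$

Here we used $\kappa\le\varepsilon/n$.

Between these steps, both $v_e$ and $a$ are constant. If $t'$ is the last such step up to $t$, then $\bar e$ has moved by at most $\delta\|x^t-x^{t'}\|$. By (5), these squared movements sum in expectation to at most $(\delta N/U)^2Z$. Consequently,

$$E_e\le46N\varepsilon\rho(U,n)+18(\delta N/U)^2Z.\tag{9}$$

**6. Conclusion.** Insert (6), (8) and (9) into (4). The positive multiples of $Z$ have total coefficient at most

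$$6L^2+48(\delta N/U)^2\le\frac1{2\eta^2}.$$

Dividing by $N$ gives (3). In the silent version there are no transfers, and $E_e\le N\sup_x\mathcal L(x,a)$. The same calculation gives its bound. ∎

### B.2 Proof of Corollaries 2 and 3

We have $H>T/64\ge l$. Choose

$$N=\Big\lfloor\min\Big\{H,\Big(\frac{L\Delta(mKH)^2}{\hat\sigma^2}\Big)^{1/3},\Big(\frac{L\Delta(mQH)^2}{\sigma^2}\Big)^{1/3}\Big\}\Big\rfloor_2,$$

$$n=\Big\lfloor\frac{n_\star H}T\Big\rfloor_2,\qquad U=\Big\lfloor\min\Big\{N,\frac Hl,n,\Big(\frac{\delta\Delta n^2}{\varepsilon}\Big)^{1/3}\Big\}\Big\rfloor_2,$$

where division by zero gives $\infty$. If $n_\star\ge64$, these values are admissible and $n\asymp n_\star$. From $b/2<\lfloor b\rfloor_2\le\max\{1,b\}$ we obtain

$$\frac{L\Delta}N+\hat\sigma^2\rho(N,mKH)+\sigma^2\rho(N,mQH)\lesssim\mathcal R_0,$$

$$\frac{\delta\Delta}U+\varepsilon\rho(U,n)\lesssim\frac{L\Delta}N+\frac{l\delta\Delta}T+\frac{\delta\Delta}n+V_\delta(\varepsilon,n).$$

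This proves Corollary 2(a).

For (b), the silent version gives $\mathcal O(\mathcal R_0+\varepsilon)$. This suffices unless $l\delta\Delta/T+V_\delta(\varepsilon,n_\star)<\varepsilon/64$. In that case $n_\star>64$ and $\delta\Delta/n_\star\le\varepsilon$. Hence $\delta\Delta/n_\star\le V_\delta(\varepsilon,n_\star)$, and part (a) gives the result.

For Corollary 3, let $\mathcal Q$ be the identity and take $n=mQH$. The $3n$ returned vectors fit into the number of messages allowed in Appendix B.1. The map $e=\nabla_cF-h$ is $2L$-Lipschitz, and its variance within each client is at most $(\hat\sigma+\sigma)^2$.

All slots are now selected, so only variances within clients enter Lemma 5 and (7). Both therefore hold with $\delta=2L$, $\kappa=0$, and $(\hat\sigma+\sigma)^2$ in place of $\mathcal L$. The proof of (3) uses Assumption 3 only through these bounds and the Lipschitz property of $e$. Choosing $N$ and $U$ as above proves the claim. ∎

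### B.3 Proof of Theorem 4

In this section, $N$ denotes the length of a chain and $n$ a sample budget.

**1. The chain.** Let $p'=\lfloor(p-1)/2\rfloor$, so that $p'\ge p/3$ when $C$ is large. Fix integers $N,M\ge1$ and put $D=Mp'$. Each client's data are uniform on $[M]$, with $y=\xi$. For $v\in\mathbb R^D$, let $[v]_\xi\in\mathbb R^{p'}$ be its $\xi$-th block.

Draw $u_1,\dots,u_N$ independently and uniformly from $\{\pm D^{-1/2}\}^D$. For $w\in(\mathbb R^D)^N$, put

$$\psi(v)=\frac v{\sqrt{1+\|v\|^2}},\qquad s_k=\langle u_k,\psi(w_k)\rangle .$$

Fix smooth nondecreasing functions $\phi$ and $\chi$ such that

- $\phi=0$ on $(-\infty,\frac14]$ and $\phi=1$ on $[\frac12,\infty)$;
- $\chi=0$ on $(-\infty,\frac18]$ and $\chi'\ge1+2\|\phi'\|_\infty^2$ on $[\frac14,\frac12]$.

Define the gates

$$d_k=\phi(s_k)+\sum_{j<k}(1-\phi(s_j)),\qquad\theta_k=1-\phi(2d_k),\qquad\tilde\theta_k=1-\phi(d_k),$$

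and the functions

$$P=\sum_k\Big(\tfrac18\sqrt{1+\|w_k\|^2}-\chi(s_k)\Big),\qquad\Gamma_\xi=\sum_k\theta_k\big\langle M[u_k]_\xi,[\psi(w_k)]_\xi\big\rangle .$$

The mean of $\Gamma_\xi$ is $\bar\Gamma=\sum_k\theta_ks_k$. The next lemma is proved in Appendix B.5.

**Lemma 6 (Chain properties).**

(i) At each point, at most one index has $d_k<1/2$. The functions $\psi,\theta_k,\tilde\theta_k$ and their first two derivatives are $\mathcal O(1)$. Also $\|\nabla^2P\|\lesssim1$ and $\|\nabla\Gamma_\xi\|+\|\nabla^2\Gamma_\xi\|\lesssim\sqrt M$. The value of $P-\bar\Gamma$ at $0$ exceeds its infimum by $\mathcal O(N)$.

(ii) If some $s_k<1/2$, then $\|\nabla(P-\bar\Gamma)(w)\|\ge1/40$.

We say that $w$ *hits* $k$ if $s_k\ge1/8$. By Hoeffding's inequality, a point independent of $u_k$ hits $k$ with probability at most

$$\exp(-D/128).\tag{10}$$

To *mask* $k$ is to replace $\phi(s_k)$ and $\chi(s_k)$ by zero. This changes nothing near a point that does not hit $k$. It makes $\theta_j$ and $\tilde\theta_j$ vanish for all $j>k$.

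**2. Four split instances.** Take $x^0=0$ and scales $A,\lambda>0$.

| Instance | $\lambda w$ | $\hat F_i/(A\lambda)$ | $F_i/(A\lambda)$ | $L_\star$ | $\nu$ | $n$ |
|---|---|---|---|---|---|---|
| Aggregation | $x_c$ | $P-\Gamma^{(i)}$ | $P-\Gamma^{(i)}$ | $L$ | $\infty$ | – |
| Local | $x_c$ | $P-\Gamma_\xi$ | $P-\Gamma_\xi$ | $L$ | $\hat\sigma^2$ | $mKT$ |
| Server | $x_s$ | $0$ | $P-\Gamma_\xi$ | $L$ | $\sigma^2$ | $mQT$ |
| Cut | $x_c$ | $P$ | $P-\Gamma_\xi$ | $\delta$ | $\varepsilon$ | $\max\{1,n_\star\}$ |

In the first row, $M=1$ and $\Gamma^{(i)}=\frac m{m_i}\sum_{k\equiv i\ (\mathrm{mod}\ 2)}\theta_ks_k$. Here $m_i\ge m/3$ is the number of clients with the parity of $i$. In every row, $f=A\lambda(P-\bar\Gamma)$. Rows with $\nu=0$ are not needed.

We realize these losses as split networks. The first feature is $z_0=\tau\hat F_i$, and $\hat\ell=z_0/\tau$. The first two derivatives of $\hat F_i$ are bounded uniformly in $u$. A small public $\tau>0$ therefore makes the contribution of $z_0$ to $J$, and to its Lipschitz constant, arbitrarily small. Unused features are zero.

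In the first two rows take $\ell=\hat\ell$. In the third take $\ell=\hat\ell+F_i(x_s;y)$. These three instances have $r=0$.

For the cut instance, choose unit *keys* $\omega_1,\dots,\omega_N\in\mathbb R^{p'}$ with pairwise inner products below $1/8$. Their distances exceed $1$. Independent normalized sign vectors have this property with probability at least $1-N^2\exp(-p'/128)$. We will always have $N\le2mKT$, so such keys exist. Define

$$\alpha=\sum_k\tilde\theta_k\omega_k,\qquad\beta=\sum_k\theta_k[\psi(w_k)]_\xi .$$

The next $2p'$ features are $\lambda(\alpha,\beta)/C_1$. By Lemma 6(i), a large universal $C_1$ makes their Jacobian have norm at most $1/2$ and Lipschitz constant at most $1/\lambda$. In terms of its rescaled inputs, the server's loss is

$$\ell=\hat\ell-A\lambda\langle c_y(\alpha),\beta\rangle,\qquad c_y(\alpha)=\sum_k\big(1-\phi(\|\alpha-\omega_k\|)\big)M[u_k]_y .$$

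The terms of $c_y$ are smooth and have disjoint supports. Whenever $\theta_k\ne0$, we have $\alpha=\omega_k$. The composite loss is thus the one in the table.

At any feature vector produced by a client, either $\beta=0$ or $c_y$ is constant near $\alpha$. Hence $r=-AC_1(0,0,c_\xi(\alpha))$. This residual has norm $\mathcal O(A\sqrt M)$ and Lipschitz constant $\mathcal O(A\sqrt M/\lambda)$ in $x$.

It follows that, for a universal $C_0$, every row has the following bounds:

- the Lipschitz constants in Assumptions 1 and 3 are at most $C_0A\sqrt M/\lambda$;
- the initial gap is at most $C_0A\lambda N$;
- the variance or squared residual that $\nu$ must bound is at most $C_0^2A^2M$, and the other two vanish.

Assumptions 1–3 therefore hold with

$$\lambda=\frac{C_0A\sqrt M}{L_\star},\qquad A^2=C_0^{-2}\min\Big\{\frac\nu M,\ \frac{L_\star\Delta}{N\sqrt M}\Big\}.\tag{11}$$

By Lemma 6(ii), an output that misses some index has $\|\nabla f\|\ge A/40$. We will show that, with probability at least $1/2$, the random instance is admissible and the output misses an index. Averaging then gives a fixed instance with the same property. Let $W=2mKT+1$, which bounds the number of passes together with the output.

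**3. The cost of rounds and messages.** Take $M=1$.

*Aggregation.* Let $N=2T$. In round $t$, let $k_i\in\{2t-1,2t\}$ have the parity opposite to $i$. Consider the run in which client $i$ is answered with all $j\ge k_i$ masked. Its loss has no term $\theta_{k_i}s_{k_i}$, so these answers depend only on $u_j$ with $j<k_i$. The same is true of all answers from earlier rounds. Server passes reveal nothing.

Each query is therefore independent of its masked directions, and the output is independent of $u_N$. By (10), with probability at least $1-WN\exp(-p'/128)\ge1/2$, no masked index is hit and the output misses $N$. On this event the masked and true runs agree, by induction over the passes. Equation (11) gives a lower bound of order

$$L\Delta/T.\tag{12}$$

*Cut.* Let $N=\lfloor T/l\rfloor+1$ and use random keys. Period $k$ begins after message $k-1$ and ends with message $k$, or with the end of training. In period $k$, mask all $j\ge k$ in client passes, and delete the terms $j>k$ of $c_y$ in server passes.

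Client answers in period $k$ then depend only on $u_{<k}$ and $\omega_{\le k}$. Server answers depend only on $u_{\le k}$ and $\omega_{\le k}$. Thus client queries are independent of $u_{\ge k}$, server queries are independent of $\omega_{>k}$, and $\hat x_c$ is independent of $u_N$.

A deleted term matters only if $\|\alpha-\omega_j\|\le1/2$, which implies $\langle\omega_j,\alpha/\|\alpha\|\rangle\ge1/8$. Hence, with probability at least $1-(WN+N^2)\exp(-p'/128)\ge1/2$, the keys are admissible, the two runs agree, and the output misses $N$. This gives a lower bound of order

$$\min\{\varepsilon,\ l\delta\Delta/T\}.\tag{13}$$

**4. The cost of samples and bits.** Consider one of the last three rows, with fixed public keys. Let $1\le N\le n$ and $M=2^{10}\lceil n/N\rceil$. Fix the protocol's seed.

List in order the points $w$ queried by the clients (by the $S$-server, in the server instance), followed by the output. Within a round, order client passes client by client. We associate with the true run an *advice string* of fixed length at most $np$.

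- In the local and server instances, an answer involves at most one explicit coefficient $M[u_k]_\xi$ of $\Gamma_\xi$, by Lemma 6(i). Record its $p'$ signs for each of the $n$ relevant passes, padding if there is none.
- In the cut instance with $mQT<BT/(lp)$, a server pass involves at most one coefficient of $c_y$. Record its signs in the same way.
- In the cut instance with $n_\star=BT/(lp)$, record all downlink bits.

Now fix any advice string and any times $t_1,\dots,t_N$ in the list. Simulate the protocol, reading the recorded quantities from the advice. At the $t$-th point, mask every $k$ with $t_k>t$. If the resulting answers are inconsistent, let the protocol continue in any fixed way. In the third case we simulate only the clients, so the knowledge of the $S$-server is irrelevant.

The $t$-th simulated point depends on $u$ only through the $u_k$ with $t_k<t$. Reveal the directions in increasing order of $t_k$, breaking ties arbitrarily. By (10), the probability that point $t_k$ hits $k$ for every $k$ is at most $\exp(-ND/128)$.

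Suppose the true output hits every index. The simulation with the true advice and the true first hitting times then reproduces the true run. A union bound over advice and times gives

$$\Pr(\text{the output hits every index})\le2^{np}\,W^N\exp(-ND/128)\le\tfrac12 .$$

The last step uses $ND/128\ge8np/3$, $N\le n$ and $\ln W\le p$. By (11), we obtain a lower bound of order

$$\min\Big\{\frac{\nu N}n,\ \frac{L_\star\Delta}{\sqrt{Nn}}\Big\}.\tag{14}$$

Put $N_0=(L_\star\Delta\sqrt n/\nu)^{2/3}$, so that $V_{L_\star}(\nu,n)=\nu(N_0+1)/n$. If $N_0\ge1$, choose $N=\lfloor\min\{N_0,n\}\rfloor$. Then (14) is of order $\min\{\nu,V_{L_\star}(\nu,n)\}$.

If $N_0<1$, take $N=1$ and replace the chain by

$$P=2\sqrt{1+\|w\|^2},\qquad\Gamma_\xi=\langle M[u_1]_\xi,[w]_\xi\rangle .$$

In the cut instance use $\alpha=0$, $\beta=[w]_\xi$ and $c_y\equiv M[u_1]_y$. Now $r$ is constant in $x$, and only $z_0$ has a varying Jacobian. The inequality involving $\delta$ therefore holds once $\tau$ is small.

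With $\lambda=2A/L$, the losses are $L$-smooth and the gap is at most $4A^2/L$. We may thus take $A^2\asymp\min\{\nu/M,L\Delta\}$. An output that misses index $1$ has

$$\|\nabla f\|=A\|2\psi(w)-u_1\|\ge A(1-2s_1)\ge\tfrac34A.$$

The counting argument applies unchanged. Since $M\asymp n$ and $V_{L_\star}(\nu,n)\le2\nu/n$ here, both cases give a lower bound of order

$$\min\{L\Delta,\ \nu,\ V_{L_\star}(\nu,n)\}.\tag{15}$$

In the cut row we may replace $n$ by $n_\star$ in (15), because $V_\delta(\varepsilon,n)\ge\varepsilon$ for $n\le1$. This proves the last assertion of the theorem.

**5. Combining the bounds.** In the local and server rows, $n\ge T$ and $V_L(\nu,n)\le2\max\{\nu,L\Delta/n\}$. Hence

$$V_L(\nu,n)\le2\min\{\nu,V_L(\nu,n)\}+2L\Delta/T.$$

For $b\ge0$, the map $t\mapsto\min\{b,t\}$ is subadditive on $[0,\infty)$. The sum of (12), (13) and the three bounds (15) is therefore $\gtrsim\min\{L\Delta,\mathcal R\}$. The instance with the largest of these five bounds proves the theorem. ∎

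### B.4 Proof of Lemma 5

Let $s$ be the smallest element of $\{2G\,2^{-j}:0\le j<2^p\}$ with $s\ge\|v\|$. Round each coordinate of $v$ at random, without bias, to an adjacent multiple of $s/\sqrt p$.

The resulting integer vector has $\ell_1$ norm at most $\sqrt p\,\|v\|_1/s+p\le2p$. Its magnitudes take at most $3p$ bits in unary. The signs take $p$ bits and the index $j$ takes $p$ bits.

The variance is at most $s^2/4\le\|v\|^2+\kappa$, so $\mathbb E\|\mathcal Q(v)\|^2\le2\|v\|^2+\kappa$. Let primes denote evaluation at $x'$. Assumption 3 gives

$$\mathbb E_{\mathcal Q}\|J\mathcal Q(r)\|^2\le2\|r\|^2+\kappa,$$

$$\mathbb E_{\mathcal Q}\|d\|^2\le2(2\|r-r'\|^2+\kappa)+2\|J-J'\|^2(2\|r'\|^2+\kappa)\le4\delta^2\|x-x'\|^2+10\kappa .$$

Each selected slot belongs to a uniformly distributed client, which gives the stated means. Given the slots, the summands are independent. Sampling slots without replacement makes the expected inner product of two distinct centered summands nonpositive. An average of $b$ summands therefore has variance at most $1/b$ times the second moment of one summand. Take $b=n/S$ and $b=n/U$. ∎

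### B.5 Proof of Lemma 6

(i) For $j<k$ we have $d_j+d_k\ge\phi(s_j)+(1-\phi(s_j))=1$. Hence at most one index has $d_k<1/2$.

Put $q=(1+\|v\|^2)^{-1/2}$. Then $\nabla\psi=q(I-\psi\psi^\top)$ and $\nabla q=-q^2\psi$. The first two derivatives of $\psi$, and thus of each $s_k$, are bounded independently of the dimension. The Hessians of $P$ and $d_k$ are block diagonal with bounded blocks.

A nonnegative function $\varphi$ on $\mathbb R$ satisfies $(\varphi')^2\le2\|\varphi''\|_\infty\varphi$. Applying this to $\phi$ and to $1-\phi$ gives

$$\|\nabla d_k\|^2\le\sum_{j\le k}\phi'(s_j)^2\lesssim d_k .$$

The gates $\theta_k,\tilde\theta_k$ and their derivatives vanish unless $d_k<1/2$. The chain rule therefore bounds their first two derivatives by a universal constant.

At each point, at most one term contributes to $\Gamma_\xi$ and its derivatives. Its coefficient has norm $\|M[u_k]_\xi\|=\sqrt M$, which gives the bounds on $\Gamma_\xi$. Finally, $P(0)=N/8$, $P\ge N/8-N\chi(1)$ and $|\bar\Gamma|\le1$, which bounds the gap.

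(ii) Let $k$ be the first index with $s_k<1/2$. Write $s=s_k$, $\psi=\psi(w_k)$ and $q=\sqrt{1-\|\psi\|^2}$. The $k$-th block of $\nabla(P-\bar\Gamma)$ is

$$b=\tfrac18\psi-\mu q(u_k-s\psi),\qquad\mu=\chi'(s)+\theta_k+\sum_js_j\frac{\partial\theta_j}{\partial s_k}.$$

If $s\le1/4$, then $\theta_k=1$ and the sum vanishes. If $1/4<s<1/2$, the sum has at most one nonzero term, of size at most $2\|\phi'\|_\infty^2$. In both cases $\mu\ge1$.

A direct calculation gives

$$\langle b,\psi-u_k\rangle=\tfrac18(1-q^2-s)+\mu q(1-s^2-sq^2).$$

For $s\le0$, the last bracket is at least $1-s^2\ge q^2$. For $0<s<1/2$, it is at least $1/4$. It is thus always at least $q^2/4$, and

$$\langle b,\psi-u_k\rangle\ge\tfrac18\big(\tfrac12-q^2+2q^3\big)\ge\tfrac18\big(\tfrac12-\tfrac1{27}\big)>\tfrac1{20}.$$

Since $\|\psi-u_k\|\le2$, we conclude that $\|b\|\ge1/40$. ∎
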